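# Composite Integrated Powered Density: How Many Powers Does Survival Screening Need?

Claude

*Autonomous unpublished manuscript*

**Summary.** Integrated powered density (IPOD) screening compares strata through running integrals of the $\gamma$th power of the survival density. Since the best $\gamma$ is unknown, a finite grid of powers is used. We determine what a grid can miss and how large it must be. The results are worst-case, over densities of Hölder smoothness $\beta$ on a bounded follow-up period and powers in a compact subinterval of $(0,\infty)$. For densities bounded away from zero, one power controls all others if $\beta\ge1$. If $\beta<1$, a discrepancy $\delta$ on a grid of $L$ powers can conceal a discrepancy of exact order $\delta^{1-(1-\beta)^L/(1+\beta)}$ at any other power. No fixed grid then suffices, but order $\log\log(1/\epsilon)$ powers are necessary and sufficient to control all powers up to a constant factor and an additive error $\epsilon$. If densities may approach zero, we find the exact exponent for every $\beta$ and every grid, and the required size is of order $\log(1/\epsilon)$. A sure screening result follows for categorical covariates under stratum-wise independent censoring.

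**Key words:** Composite screening; Hölder smoothness; Integrated powered density; Kolmogorov statistic; Survival analysis.

## 1. Introduction

Marginal screening scores each covariate separately and discards those with low scores (Fan and Lv, 2008). A covariate missed at this stage is lost to later analysis, so it matters which differences a score can see. The Kolmogorov filter (Mai and Zou, 2015) compares distribution functions across strata. For censored outcomes, Hong et al. (2018) embedded it in the IPOD family, which replaces $\int_0^t f$ by $\int_0^t f^\gamma$.

Their theory assumes a signal at one specified power. Their data analysis uses five powers, and their discussion proposes composite statistics over $L$ powers, including the maximum. Hong et al. (2020) combine a different family of scores, indexed by $L_q$ norms. We know of no result saying whether a finite set of powers can stand in for the whole IPOD family.

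This article answers that question. We find the largest discrepancy that a given grid can conceal, and the order of the smallest grid that conceals none, up to a constant factor and an error $\epsilon$.

| Densities | Concealed by discrepancy $\delta$ on $L$ powers, the smallest being $\gamma_1$ | Powers needed |
|---|---|---|
| Bounded below, $\beta\ge1$ | $\delta$ | $1$ |
| Bounded below, $\beta<1$ | $\delta^{1-(1-\beta)^L/(1+\beta)}$ | $\log\log(1/\epsilon)$ |
| May vanish, $\beta\ge1$ | $\delta^{\min\{1,\gamma/(\gamma_1+1/\beta)\}}$ | $\log(1/\epsilon)$ |
| May vanish, $\beta<1$ | $\delta^{\Theta(\gamma)}$, with $\Theta$ an explicit polygon | $\log(1/\epsilon)$ |

The first row is an integration by parts. The upper bound for $L=1$ in the second row is essentially the commutator estimate of Constantin, E, and Titi (1994). The main new finding is that each further power multiplies the deficit in the exponent by exactly $1-\beta$, wherever that power is placed. The extremal densities oscillate on $L$ nested time scales.

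Several tools are borrowed. The upper bound uses dyadic re-expansion as in Young (1936) and Gubinelli (2004). Nested oscillations go back to Nash (1954), and our cancellations are of Prouhet type. We also use the regularity of roots of smooth functions (Colombini, Jannelli, and Spagnolo, 1983; Ghisi and Gobbino, 2013) and a polynomial inequality of Ehlich and Zeller (1964).

Section 2 defines the composite criterion, and Section 3 states its properties. Section 4 gives examples, and Section 5 examines the grid used for the multiple myeloma data. Section 6 discusses limitations. The remaining proofs are in Section 7.

## 2. Composite IPOD for Survival Outcomes

Let $T$ be the survival time, $U$ the censoring time, and $X_1,\dots,X_p$ categorical covariates. We observe $n$ independent copies of $\min(T,U)$, $I(T\le U)$ and the covariates. Time is scaled so that follow-up ends at 1. The active set $\mathcal M$ indexes the covariates on which the conditional law of $T$ depends.

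Fix $J=[\gamma_-,\gamma_+]$ with $0<\gamma_-<\gamma_+$. For densities $f,g$ and $A\subset J$, define

$$F_t(\gamma)=\int_0^t(f^\gamma-g^\gamma),\qquad D_\gamma=\sup_{0\le t\le1}|F_t(\gamma)|,\qquad D_A=\sup_{\gamma\in A}D_\gamma .$$

If $f_{jr}$ is the density of $T$ given $X_j=r$, the IPOD score is $\mathcal I_j^{(\gamma)}=\max_{r,r'}D_\gamma(f_{jr},f_{jr'})$. The composite score on a grid $\Gamma\subset J$ is $\max_{\gamma\in\Gamma}\mathcal I_j^{(\gamma)}$.

For $\beta>0$ and $k=\lceil\beta\rceil-1$, let $\|f\|_\beta$ be $\max_{i\le k}\|f^{(i)}\|_\infty$ plus the $(\beta-k)$-Hölder constant of $f^{(k)}$ on $[0,1]$. Given $0<B_-<\min(B,1)$, put

$$\mathcal F_\beta=\Big\{f\ge0:\int_0^1f\le1,\ \|f\|_\beta\le B\Big\},\qquad \mathcal F_\beta^+=\{f\in\mathcal F_\beta:f\ge B_-\}.$$

Let $\mathcal G$ be either class. The discrepancy at $\gamma$ that $\Gamma$ can conceal is

$$\omega(\delta)=\sup\{D_\gamma(f,g):f,g\in\mathcal G,\ D_\Gamma(f,g)\le\delta\}.$$

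We call $\Gamma$ *$(K,\epsilon)$-complete* if

$$D_J(f,g)\le K D_\Gamma(f,g)+\epsilon\quad\text{for all }f,g\in\mathcal G,\tag{1}$$

and write $L_K(\epsilon)$ for the smallest size of such a grid. Maximizing over pairs of strata transfers (1) to the screening scores. The *Chebyshev grid* of size $L$ is the image in $J$ of the points $\cos\{(2l-1)\pi/(2L)\}$, $1\le l\le L$, under the increasing affine map from $[-1,1]$.

### 2.1. Estimation of Composite IPOD

Let $\hat f_{jr}$ be a member of $\mathcal G$ whose integral is closest, uniformly on $[0,1]$, to the Kaplan–Meier estimate of the distribution function in that stratum. One exists by compactness. Substituting these estimates gives $\widehat{\mathcal I}_j^{(\gamma)}$. For a signal level $n^{-v}$, $v>0$, we select

$$\widehat{\mathcal M}=\Big\{j:\max_{\gamma\in\Gamma}\widehat{\mathcal I}_j^{(\gamma)}>n^{-v}/(4K)\Big\}.$$

## 3. Completeness and Sure Screening Properties

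We first fix a grid $\Gamma=\{\gamma_1<\dots<\gamma_L\}$ and a power $\gamma\in J\setminus\Gamma$, and let $\delta\to0$. For $\beta<1$, set

$$\theta_k=1-\frac{(1-\beta)^k}{1+\beta},\qquad k\ge0 .$$

**Theorem 1.** *Let $\mathcal G=\mathcal F^+_\beta$.*

*(a) If $\beta\ge1$, then $\omega(\delta)\asymp\delta$. Moreover, for some $K$ depending only on $\mathcal G$ and $J$, every single power in $J$ is $(K,0)$-complete.*

*(b) If $\beta<1$, then $\omega(\delta)\asymp\delta^{\theta_L}$.*

When densities may vanish, the positions of the powers matter. Put $\nu_l=\gamma_l+1/\beta$. For $\beta\ge1$, define $\Theta(\gamma)=\min(1,\gamma/\nu_1)$. For $\beta<1$, put

$$m_0=\theta_0\nu_1,\qquad m_k=(1-\beta)m_{k-1}+\beta\nu_k,$$

and let $\Theta$ be the piecewise linear function through $(0,0),(m_1,\theta_1),\dots,(m_L,\theta_L)$ that is constant beyond $m_L$.

**Theorem 2.** *If $\mathcal G=\mathcal F_\beta$, then $\omega(\delta)\asymp\delta^{\Theta(\gamma)}$ for every $\beta>0$.*

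The upper bounds in both theorems hold uniformly over all $\gamma\in J$. We next let the grid grow as $\epsilon\to0$.

**Theorem 3.** *Fix $K>1$.*

*(a) If $\mathcal G=\mathcal F_\beta^+$ with $\beta<1$, and $\kappa=1/\log\{1/(1-\beta)\}$, then*

$$\kappa\le\liminf_{\epsilon\to0}\frac{L_K(\epsilon)}{\log\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{L_K(\epsilon)}{\log\log(1/\epsilon)}\le\frac{\pi\kappa}{2\arccos(1/K)} .$$

*(b) If $\mathcal G=\mathcal F_\beta$ with $\beta>0$, then $L_K(\epsilon)\asymp\log(1/\epsilon)$.*

*Chebyshev grids attain both upper bounds.*

The two constants in (a) differ by a factor $3/2$ at $K=2$ and coincide as $K\to\infty$.

For sure screening we impose the following conditions, with a fixed $c_1>0$.

(C1) Every category of every covariate has probability at least $c_1$, and every $f_{jr}$ lies in $\mathcal G$.

(C2) Given $X_j=r$, the times $T$ and $U$ are independent, and $P(U>1\mid X_j=r)\ge c_1$.

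(C3) The interval $J$ contains 1, and each $j\in\mathcal M$ has $\mathcal I_j^{(\gamma)}\ge n^{-v}$ for some $\gamma\in J$.

The independence in (C2) holds if $U$ is independent of $(T,X_1,\dots,X_p)$. In (C3) the informative power is unknown and may change with $j$ and $n$. Let $\vartheta=\min\{1,2\beta/(1+\beta)\}$ for $\mathcal F_\beta^+$, and $\vartheta=\gamma_-\beta/(1+\beta)$ for $\mathcal F_\beta$.

**Corollary 1.** *Assume (C1)–(C3) and $\log(np)=o(n^{1-2v/\vartheta})$. If $K$ is fixed and $\Gamma$ is $(K,n^{-v}/2)$-complete, then*

$$P\Big[\mathcal M\subset\widehat{\mathcal M}\subset\Big\{j:\sup_{\gamma\in J}\mathcal I_j^{(\gamma)}\ge n^{-v}/(8K)\Big\}\Big]\to1 .$$

*Such grids exist with one power in Theorem 1(a), $O(\log\log n)$ powers in Theorem 3(a), and $O(\log n)$ powers in Theorem 3(b).*

**Corollary 2.** *Let $\mathcal G$ be $\mathcal F_\beta^+$ with $\beta<1$, or $\mathcal F_\beta$ with any $\beta>0$. For every finite $\Gamma$, $\gamma\in J\setminus\Gamma$ and $p\ge3$, there is a model satisfying (C1) with $c_1=1/2$ and $\mathcal M=\{1,2\}$ in which $X_1$ has the largest population score at $\gamma$ and the smallest at every power in $\Gamma$.*

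## 4. Examples

**Example 1 (nested scales).** Take $\beta=1/2$ and $L=2$ in Theorem 1(b). A wave of length $\delta^{2/3}$ and height $\delta^{1/3}$ can have integral zero at $\gamma_1$ and of order $\delta^{4/3}$ at other powers. About $\delta^{-1/3}$ waves fit in a row before the running integral at $\gamma_2$ reaches $\delta$.

We cancel that integral with a second row, in which the strata are interchanged and their common level is shifted by about $\delta^{1/6}$. At any other power, the two rows leave a residual of order $\delta^{7/6}$ over a time $\delta^{1/3}$. Repeating them throughout follow-up gives $\delta^{5/6}=\delta^{\theta_2}$. Lemma 2 makes this construction precise.

**Example 2 (proof of Corollary 2).** Let $X_1,X_2$ be independent and uniform on $\{-1,1\}$. For $j\ge3$, let $X_j$ be $X_2$ with its sign independently reversed with probability $1/4$. On $[0,1]$, give $T$ the conditional density $(1+\eta X_2)f$ if $X_1=1$, and $(1+\eta X_2)g$ otherwise. Put the remaining mass beyond 1, with a common shape. For small $\eta$ and every $\gamma'\in J$,

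$$\mathcal I_1^{(\gamma')}=D_{\gamma'}(f,g),\qquad \mathcal I_j^{(\gamma')}\asymp\eta\int_0^1(f+g)^{\gamma'}\quad(j\ge2).$$

For $\mathcal F_\beta^+$, use the pair in (8) below and $\eta=\delta^{(1+\theta_L)/2}$, so that $\delta\ll\eta\ll\delta^{\theta_L}$. For $\mathcal F_\beta$, use the pair in Lemma 3, for which $f,g\asymp b$, and $\eta=b^{1/(2\beta)}$. Both constructions leave room for the factors $1\pm\eta$ within the class. The stated rankings follow once $\delta$ or $b$ is small. ∎

## 5. An Application

Hong et al. (2018) analyzed the myeloma data with $\Gamma=\{0.7,1,1.3,1.5,1.7\}$. Their regularity condition on active covariates corresponds to $\mathcal F_2^+$. On that class, Theorem 1 shows that all five scores are within constant factors of the Kolmogorov score.

The hazards in their Figure 1 are smooth but touch zero, which corresponds to $\mathcal F_2$. There, Theorem 2 gives three conclusions.

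- The Kolmogorov score controls another power up to a constant factor exactly when that power is at least $1.5$.
- The power $0.7$ controls every $\gamma\ge1.2$, including three other members of the grid.
- At an omitted $\gamma<1.2$, the grid has exponent $\gamma/1.2$. Adding finitely many other powers above $0.7$ does not change it.

On $\mathcal F_{1/2}^+$, by contrast, one to five powers give the exponents $2/3$, $5/6$, $11/12$, $23/24$ and $47/48$. These statements concern the grid; we have not reanalyzed the data.

## 6. Discussion

The number of powers needed depends on roughness and on whether densities approach zero. Roughness alone costs only a doubly logarithmic number. Small densities cost a logarithmic number at every finite smoothness.

Our comparisons are worst-case, and constant factors can still change rankings in finite samples. We report no simulations. We have not found the leading constant in Theorem 3(a) for fixed $K$, or in Theorem 3(b). The dimension condition in Corollary 1 is sufficient, and we do not claim that it is optimal.

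## 7. Supplementary Materials

Constants $c,C>0$ depend only on $\mathcal G$ and $J$ unless stated otherwise, and may change between occurrences. In Appendices A and B they do not depend on the grid. We set $\gamma_0=0$.

### Appendix A. The basic upper bound

Let $\beta<1$. Given $0<\delta_1\le\dots\le\delta_L$, define

$$s_0=\delta_1^{\beta/(1+\beta)},\qquad s_k=s_{k-1}^{1-\beta}\delta_k^\beta,\qquad h_k=\delta_k/s_{k-1},\qquad a_k=h_k^\beta .$$

Call the sequence *admissible* if every $h_k\le1$. In that case

$$s_0=a_1,\qquad s_k=a_ks_{k-1},\qquad h_k/h_{k-1}\ge1/a_{k-1}\ge1,\qquad \delta_L\le s_L.\tag{2}$$

In particular, $a_k$ is nondecreasing and $s_0^k\le s_{k-1}$. A constant sequence $\delta\le1$ is admissible, with $s_k=\delta^{\theta_k}$.

Let $\Lambda\ge1$ be such that divided differences satisfy

$$|H[\gamma_0,\dots,\gamma_k]|\le\Lambda\max_{1\le l\le k}|H(\gamma_l)|\qquad(1\le k\le L)$$

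whenever $H(0)=0$. For real functions $x,y$ on $[0,1]$ and an interval $I$, write $\mu_I(\phi)=\int_I\{\phi(x(t))-\phi(y(t))\}\,dt$.

**Lemma 1.** *Let $(\delta_l)$ be admissible and $\|x\|_\beta,\|y\|_\beta\le B_0$. Suppose $|\mu_I(e^{\gamma_l\cdot})|\le B_0\delta_l$ for all $I$ and $l$. Then, for $R\ge1$, complex $|z|\le R$ and all $I$,*

$$|\mu_I(e^{z\cdot})|\le(\Lambda e^{L+R})^C R^{L+1}s_L,$$

*where $C$ depends only on $\beta$, $J$ and $B_0$.*

*Proof.* Let $Q$ denote factors of the form $(\Lambda e^{L+R})^C$. Put $\gamma_{L+1}=z$, and let $E_{j,k}(u)$ be the divided difference of $\gamma\mapsto e^{\gamma u}$ at $\gamma_j,\dots,\gamma_k$. The Hermite–Genocchi formula gives $|E_{j,k}(u)|\le Q|u|^{k-j}$ for $|u|\le2B_0$. Since $\gamma_0=0$, we also have $E_{0,k}'=E_{1,k}$ for $k\ge1$.

Define $P_{k,w}(u)=e^{\gamma_kw}E_{0,k}(u-w)$. Leibniz's rule for divided differences yields

$$P_{k,w}=P_{k,w'}+\sum_{j<k}e^{\gamma_kw-\gamma_jw'}E_{j,k}(w'-w)P_{j,w'}.\tag{3}$$

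Let $A_k(h)$ be the supremum of $|\mu_I(P_{k,x(t)})|$ over $I=[t,t+h]\subset[0,1]$. Then $A_0=0$. Applying the definition of $\Lambda$ to $H(\gamma)=e^{-\gamma x(t)}\mu_I(e^{\gamma\cdot})$ gives

$$A_k(h)\le Q\delta_k\qquad(1\le k\le L).\tag{4}$$

The function $e^{\gamma_1x}-e^{\gamma_1y}$ has Hölder constant at most $C$. Its mean on any interval of length $h_1$ is at most $B_0\delta_1/h_1=B_0s_0$ in modulus. Hence $\|x-y\|_\infty\le Cs_0$. The bound on $E_{0,k}'$ now gives, for $1\le k\le L+1$,

$$A_k(h)\le Qs_0^kh\le Qs_{k-1}h\qquad(h\le h_1).\tag{5}$$

Bisecting an interval and using (3) on its right half gives

$$A_k(2h)\le2A_k(h)+Q\sum_{j=1}^{k-1}h^{(k-j)\beta}A_j(h).\tag{6}$$

Let $q$ be the smallest number at least 1 such that $A_k(h)\le qs_{k-1}h$ for all $h$ and $1\le k\le L+1$. It is finite because each $P_{k,w}$ is bounded on the relevant range.

For $1\le j<k$, put $\alpha=1-(1-\beta)^{k-j}$. Then $\beta\le\alpha\le(k-j)\beta$ and $1-\alpha\ge(1-\beta)^L$. Sum over any geometric sequence of lengths $h\le1$ with ratio 2, splitting the sum where the two bounds on $A_j$ cross:

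$$\sum_hh^{(k-j)\beta-1}A_j(h)\le\sum_hh^{\alpha-1}\min(Q\delta_j,qs_{j-1}h)\le\frac{C(Q\delta_j)^\alpha(qs_{j-1})^{1-\alpha}}{\alpha(1-\alpha)} .$$

Since $(\delta_l)$ is nondecreasing, the recursion for $s_k$ gives $\delta_j^\alpha s_{j-1}^{1-\alpha}\le s_{k-1}$. The last display is therefore at most $Qq^{1-\beta}s_{k-1}$.

Divide (6) by $2h$ and iterate until (5) applies. We obtain $q\le Qq^{1-\beta}$, and so $q\le Q^{1/\beta}$. In particular, $A_{L+1}(h)\le Qs_L$.

Finally, Newton's formula is

$$e^{z(u-w)}=\sum_{k=0}^{L+1}E_{0,k}(u-w)\prod_{j<k}(z-\gamma_j).$$

Take $w$ to be the value of $x$ at the left endpoint of $I$, and apply $\mu_I$. The products are at most $QR^{L+1}$ in modulus. The terms with $k\le L$ are bounded by (2) and (4), and the last term by the bound on $A_{L+1}$. ∎

### Appendix B. Two constructions

Write $\Pi(\gamma)=\prod_{l=1}^L|\gamma-\gamma_l|$.

**Lemma 2.** *Let $\beta<1$ and let $(\delta_l)$ be admissible. There are functions $x,y$ with a common period $\ell\le8^Lh_L$, suprema at most $CLa_L$ in modulus, and $\beta$-Hölder constants at most $CL$, such that for all $l$ and all $\gamma\in J$,*

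$$\sup_{t\ge0}\Big|\int_0^t(e^{\gamma_lx}-e^{\gamma_ly})\Big|\le e^{CL}\delta_l,\qquad \Big|\int_0^\ell(e^{\gamma x}-e^{\gamma y})\Big|\ge e^{-CL}\ell s_L\Pi(\gamma).$$

*Proof.* We build blocks, each a pair of paths that start and end at zero. Let $\ell_k$ be the length of block $k$, and $G_k(\gamma)$ the integral of $e^{\gamma x}-e^{\gamma y}$ over it.

Block 1 has length $h_1$, with $y=0$ and $e^{\gamma_1x}=1+\frac12a_1\sin(2\pi t/h_1)$. Expand $(1+u)^{\gamma/\gamma_1}$ to first order with Lagrange remainder. The linear term integrates to zero, so

$$|G_1(\gamma)|\asymp|\gamma-\gamma_1|h_1a_1^2=|\gamma-\gamma_1|h_1s_1 .$$

For $k\ge2$, put

$$N_k=\lceil h_k/h_{k-1}\rceil,\qquad N_k'=N_k+\lceil N_ka_k\rceil,\qquad \zeta_k=\gamma_k^{-1}\log(N_k'/N_k).$$

By (2), $N_ka_k\ge1$. Thus $\zeta_k\asymp a_k$ and $N_k'\le2N_k$. Block $k$ has four consecutive parts.

1. Both paths rise linearly from 0 to $\zeta_k$ in time $h_k$.
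2. They run through $N_k$ copies of block $k-1$, raised by $\zeta_k$.
3. Both fall linearly to 0 in time $h_k$.
4. They run through $N_k'$ copies of block $k-1$, with $x$ and $y$ interchanged.

The ramps contribute nothing to the integral, so

$$G_k(\gamma)=N_k(e^{\gamma\zeta_k}-e^{\gamma_k\zeta_k})G_{k-1}(\gamma).$$

By induction,

$$e^{-Ck}h_ks_k\prod_{l\le k}|\gamma-\gamma_l|\le|G_k(\gamma)|\le e^{Ck}h_ks_k\prod_{l\le k}|\gamma-\gamma_l|.\tag{7}$$

Also $\ell_k/h_k\le2+6\ell_{k-1}/h_{k-1}$, which gives $\ell_k\le8^kh_k$. Repeat block $L$ periodically. The second claimed inequality follows from (7).

Let $M_k$ be the largest modulus of a running integral within block $k$ at the power $\gamma_l$. Then $M_1\le C\delta_1$ and

$$M_k\le C\{N_k|G_{k-1}(\gamma_l)|+M_{k-1}\}.$$

By (7), the first term is at most $e^{Ck}h_ks_{k-1}=e^{Ck}\delta_k$, and it vanishes for $k>l$. Hence $M_L\le e^{CL}\delta_l$. Since $G_L(\gamma_l)=0$, the first claimed inequality follows.

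Each path is a sum of $L$ continuous functions, namely the waves and the trapezoids at levels $2,\dots,L$. The $k$th is bounded by $Ca_k$ and has Lipschitz constant at most $Ca_k/h_k$. Its Hölder constant is therefore at most $Ca_k/h_k^\beta=C$. ∎

Fix $c_0\in(B_-,\min(B,1))$. Use Lemma 2 with the constant sequence $\delta$, and set

$$f(t)=c_0e^{x(t/\rho)},\qquad g(t)=c_0e^{y(t/\rho)},\qquad\rho=(C_1L)^{1/\beta}.$$

Here $a_L=\delta^{\beta(1-\beta)^{L-1}/(1+\beta)}$. If $C_1,C_2$ are large constants and $a_L\le e^{-C_2L}$, then $f,g\in\mathcal F_\beta^+$ and $\rho\ell\le1$. Complete periods then cover at least half of $[0,1]$, so

$$D_\Gamma\le e^{CL}\delta,\qquad D_\gamma\ge e^{-CL}\delta^{\theta_L}\Pi(\gamma)\quad(\gamma\in J).\tag{8}$$

**Lemma 3.** *Let $\beta>0$, $b>0$ and $4^{L+1}b^{1/\beta}\le1$. There are $f,g\in\mathcal F_\beta$, with values in $[e^{-CL}b,b]$, such that*

$$D_{\gamma_l}\le e^{CL}b^{\gamma_l+1/\beta}\quad(1\le l\le L),\qquad D_\gamma\ge e^{-CL}b^\gamma\Pi(\gamma)\quad(\gamma\in J).$$

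*Proof.* Write $\prod_{l=0}^L(u-e^{-\gamma_l})=\sum_{k=0}^{L+1}w_ku^k$. Then $\sum w_k=0$ and $\sum|w_k|\le2^{L+1}$.

Let $\phi$ cycle through the levels $e^{-k}$, $0\le k\le L+1$, staying at level $e^{-k}$ for time $\max(w_k,0)$. Join successive levels in unit time by affine images of one monotone $C^\infty$ step that is flat at both ends. Define $\psi$ in the same way with the times $\max(-w_k,0)$.

The two functions have the same period $\ell\le4^{L+1}$, and their derivatives have bounds independent of $L$. The transitions cancel, so

$$\int_0^\ell(\phi^\gamma-\psi^\gamma)=\prod_{l=0}^L(e^{-\gamma}-e^{-\gamma_l}).$$

Take $f(t)=cb\,\phi(t/b^{1/\beta})$ and $g(t)=cb\,\psi(t/b^{1/\beta})$. These lie in $\mathcal F_\beta$ for small $c$. At $\gamma_l$, only an incomplete period contributes, which gives the first bound. Summing over complete periods gives the second. ∎

### Appendix C. Proofs of Theorems 1 and 2

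Constants may now depend on $\Gamma$ and, in lower bounds, on $\gamma$. The exception is the upper bound in Theorem 1(a). If $D_{\gamma_l}\le\delta$, the integral of $f^{\gamma_l}-g^{\gamma_l}$ over any interval is at most $2\delta$ in modulus.

*Proof of Theorem 1.* Write $f^\gamma-g^\gamma=w\,(f^{\gamma_1}-g^{\gamma_1})$, where

$$w=\frac\gamma{\gamma_1}\int_0^1\{sf^{\gamma_1}+(1-s)g^{\gamma_1}\}^{\gamma/\gamma_1-1}ds.$$

Suppose that on an interval $I$, both $f$ and $g$ lie in $[cb,Cb]$ and have variation at most $Cb$. Then the supremum and variation of $w$ on $I$ are at most $Cb^{\gamma-\gamma_1}$. Integration by parts gives

$$\Big|\int_{I'}(f^\gamma-g^\gamma)\Big|\le Cb^{\gamma-\gamma_1}D_{\gamma_1}\qquad\text{for intervals }I'\subset I.\tag{9}$$

Taking $b=1$ and $I=[0,1]$ proves the upper bounds in (a). The constant functions $c_0$ and $c_0+c\delta$ give the lower bound.

For (b), apply Lemma 1 to $\log f$ and $\log g$ with the constant sequence $\delta$. The lower bound is (8), after multiplying $\delta$ by a small constant. ∎

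*Proof of Theorem 2.* For upper bounds, dividing by $\max(B,1)$ lets us assume $f,g\le1$. Suppose $D_\Gamma\le\delta<1$, and put $\lambda=\delta^{1/\nu_1}$.

We will cover $[0,1]$ by intervals $I$. Each has a base point $t\in I$ and a level $b=\max\{f(t),g(t),\lambda\}$, and on it $f$ and $g$ stay within $b/8$ of their values at $t$. There are three types.

- (i) $b=\lambda$. Then $|f^\gamma-g^\gamma|\le C\lambda^\gamma$ on $I$.
- (ii) $b>\lambda$ and $\min\{f(t),g(t)\}<b/2$. Then $f^{\gamma_1}-g^{\gamma_1}$ has constant sign and modulus at least $cb^{\gamma_1}$ on $I$. Hence $|I|\le C\delta b^{-\gamma_1}$.
- (iii) Otherwise, $f$ and $g$ lie in $[3b/8,9b/8]$ on $I$.

*The case $\beta\ge1$.* We use the following result. If $f\ge0$ and $\|f\|_\beta\le B$, then $f^{1/\beta}$ is absolutely continuous, with variation bounded in terms of $\beta$ and $B$. This is immediate for $\beta=1$. For $\beta>1$ it is the lemma of Colombini, Jannelli, and Spagnolo (1983), in Tarama's form as stated in Ghisi and Gobbino (2013, Theorem A).

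Starting at $t=0$, extend each interval until the combined variation of $f^{1/\beta}$ and $g^{1/\beta}$ reaches $cb^{1/\beta}$, or until time 1. For small $c$, the variations of $f$ and $g$ on it are at most $b/8$. The partition is finite, and $\sum_Ib^{1/\beta}\le C$.

Type (i) intervals contribute at most $C\lambda^\gamma$ in total. Any other interval, or an initial part of it, contributes at most $C\delta b^{\gamma-\gamma_1}$, by (ii) or (9). Thus

$$D_\gamma\le C\lambda^\gamma+C\delta\max_{\lambda\le b\le1}b^{\gamma-\nu_1}\le C(\delta^{\gamma/\nu_1}+\delta).$$

Lemma 3 with $b=c\lambda$, together with the constant pair used for Theorem 1(a), gives the matching lower bound.

*The case $\beta<1$.* For $b\in[\lambda,1]$, consider the nondecreasing sequence $\delta_l(b)=\delta b^{-\nu_l}$. Its recursion gives $s_k(b)=\delta^{\theta_k}b^{-m_k}$.

Let $k^*\ge1$ be the length of its longest admissible initial segment. The $s_k$ are nonincreasing up to $k^*$. Each later one is a weighted geometric mean of numbers at least $s_{k^*}$. Hence

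$$\sigma(b):=\min_{1\le k\le L}s_k(b)=s_{k^*}(b),\qquad\sigma(\lambda)=1.$$

We show that $\omega(\delta)\asymp W:=\max_{\lambda\le b\le1}b^\gamma\sigma(b)$.

For the upper bound, use consecutive intervals of length $cb^{1/\beta}$, based at their left endpoints. Shift the last one to the left so that it ends at 1, keeping its base point. The total length is at most 2.

In case (ii) we get $b^{\nu_1}\le C\delta$. So in cases (i) and (ii), the integrand is at most $C\lambda^\gamma\le CW$ in modulus. In case (iii), rescale $I$ to $[0,1]$ and apply Lemma 1 to $\log(f/b)$ and $\log(g/b)$, with the first $k^*$ powers. Their Hölder norms are bounded, and the required integral bounds are

$$2\delta b^{-\gamma_l}/|I|\le C\delta_l(b).$$

Every subinterval of $I$ therefore contributes at most $C|I|b^\gamma\sigma(b)$. Summing gives $D_\gamma\le CW$.

For the lower bound, take a maximizing $b$, and replace $\delta_l(b)$ by $\sigma(b)$ for $l>k^*$. The new sequence is admissible, is no larger than the old one, and has $s_L=\sigma(b)$. With $x,y$ from Lemma 2 and $h=8^{-L}b^{1/\beta}$, put

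$$f(t)=cb\,e^{x(t/h)},\qquad g(t)=cb\,e^{y(t/h)}.$$

The period is at most 1. For small $c$, we have $f,g\in\mathcal F_\beta$ and $D_\Gamma\le\delta$, while $D_\gamma$ is at least a constant times $W$.

It remains to compute $W$. Writing $b=\delta^\xi$ shows that its exponent is

$$\min_{0\le\xi\le1/\nu_1}\ \max_{1\le k\le L}\{\theta_k+\xi(\gamma-m_k)\}.\tag{10}$$

The reciprocal slopes of $\Theta$ are $r_k=(\nu_k-m_{k-1})/(1-\theta_{k-1})$. They satisfy

$$r_1=\nu_1,\qquad r_{k+1}=r_k+(\gamma_{k+1}-\gamma_k)/(1-\theta_k).$$

So $\Theta$ is concave, with slopes in $[0,1/\nu_1]$. The inner maximum in (10) is the height at $\gamma$ of its supporting line of slope $\xi$. The minimum of these heights is $\Theta(\gamma)$. ∎

### Appendix D. Proof of Theorem 3

Constants again do not depend on the grid, but may depend on $K$. We use two classical facts.

First, $\max\Pi\ge(d/4)^L$ on every interval of length $d$, by Chebyshev's extremal theorem.

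Second, if $P$ is a real polynomial of degree at most $N<L$ and $\Gamma$ is the Chebyshev grid of size $L$, then (Ehlich and Zeller, 1964)

$$\max_J|P|\le S\max_\Gamma|P|,\qquad S=\sec\{\pi N/(2L)\}.$$

Consequently, if every $F_t$ is within $\Delta$ of such a polynomial on $J$, then

$$D_J\le SD_\Gamma+(S+1)\Delta.\tag{11}$$

*Upper bound in (a).* We may assume $D_J>\epsilon$. Put $L_0=\lceil\kappa\log\log(1/\epsilon)\rceil$ and $\delta=\min(D_J,1)$. Since $(1-\beta)^{L_0}\le1/\log(1/\epsilon)$, we have $\delta^{\theta_{L_0}}\le e\delta$.

Consider the auxiliary powers $\gamma_l=\gamma_-+l|J|/L_0$, $1\le l\le L_0$. If $H(0)=0$, then $H[\gamma_0,\dots,\gamma_k]$ is the divided difference of $H(\gamma)/\gamma$ at $\gamma_1,\dots,\gamma_k$. We may therefore take

$$\Lambda=\max\Big\{1,\ \gamma_-^{-1}\sup_{k\ge0}\frac{(2L_0/|J|)^k}{k!}\Big\}\le e^{CL_0}.$$

Lemma 1 with $R=L_0$ shows that the entire functions $F_t$ satisfy

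$$|F_t(z)|\le e^{CL_0}L_0^{L_0}D_J\qquad(|z|\le L_0).$$

Fix $\eta\in(0,1)$ and let $N=\lceil(1+\eta)L_0\rceil$. By Cauchy's estimates, for small $\epsilon$ the Taylor polynomial of degree $N$ at zero has error on $J$ at most

$$2(\gamma_+/L_0)^Ne^{CL_0}L_0^{L_0}D_J\le e^{CL_0}L_0^{-\eta L_0}D_J=o(1)D_J,$$

uniformly in $f$, $g$ and $t$.

Take $L=\lceil AL_0\rceil$ with $A>\pi/\{2\arccos(1/K)\}$. Choose $\eta$ small enough that the limit of $S$ is below $K$. Then (11) gives $D_J\le KD_\Gamma$ for all small $\epsilon$.

*Lower bound in (a).* Let $\Gamma$ be any grid with $L\le(1-\eta)\kappa\log\log(1/\epsilon)$, and put $\delta=\epsilon^{1/2}$. Both $1/a_L$ and $\delta^{\theta_L-1}$ exceed $\exp\{c\log^\eta(1/\epsilon)\}$, which dominates $e^{CL}$ for every fixed $C$. Hence (8) applies. At a maximizer of $\Pi$ on $J$ it gives, for small $\epsilon$,

$$D_\gamma\ge e^{-CL}\delta^{\theta_L}>Ke^{CL}\delta+\epsilon\ge KD_\Gamma+\epsilon .$$

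So $\Gamma$ is not $(K,\epsilon)$-complete.

*Upper bound in (b).* With $0^z=0$, the functions $F_t$ are analytic and uniformly bounded on the open disc whose center and radius both equal $(\gamma_-+\gamma_+)/2$. Their Taylor polynomials of degree $N$ about the center have error on $J$ at most

$$C\{(\gamma_+-\gamma_-)/(\gamma_++\gamma_-)\}^N.$$

Apply (11) with $N=\lceil C\log(1/\epsilon)\rceil$ and $L=\lceil\pi N/\{2\arccos(1/K)\}\rceil$.

*Lower bound in (b).* Let $L\le c\log(1/\epsilon)$ and $b=\epsilon^{1/(2\gamma_+)}$. Choose $\gamma$ to maximize $\Pi$ on $J\cap[\gamma_-,\gamma_-+1/(2\beta)]$. For small $c$, Lemma 3 applies and gives

$$D_\gamma\ge e^{-CL}\epsilon^{1/2},\qquad D_\Gamma\le e^{CL}b^{1/(2\beta)}D_\gamma .$$

If $c$ is small enough, these contradict (1) for small $\epsilon$. ∎

### Appendix E. Proof of Corollary 1

Bitouzé, Laurent, and Massart (1999) prove the following. Let $\hat F$ be the Kaplan–Meier estimate of $F$ from $k$ observations, independently censored with distribution function $G$. Then, for an absolute constant $C$ and all $u>0$,

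$$P\{\sqrt k\,\|(1-G)(\hat F-F)\|_\infty>u\}\le2.5\,e^{-2u^2+Cu}.$$

By (C1) and Hoeffding's inequality, all strata have at least $c_1n/2$ members with probability tending to one. Apply the bound conditionally within each stratum, using (C2), and take a union bound. By the definition of $\hat f_{jr}$, with probability tending to one,

$$\max_{j,r}D_1(\hat f_{jr},f_{jr})\le C\{\log(np)/n\}^{1/2},$$

where $C$ may depend on $c_1$. The uniform upper bounds of Theorems 1 and 2, for the grid $\{1\}$, then give

$$\max_j\sup_{\gamma\in J}|\widehat{\mathcal I}_j^{(\gamma)}-\mathcal I_j^{(\gamma)}|\le C\{\log(np)/n\}^{\vartheta/2}=o(n^{-v}).$$

By (1) and (C3), every active covariate has population composite score at least $n^{-v}/(2K)$. Both inclusions follow. The grid sizes come from Theorems 1(a) and 3. ∎
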